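# Learning Unions of Rectangles One Dimension at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen and Homer on learning unions of rectangles over $\{0,\ldots,n-1\}^d$ from equivalence queries. The method is to run a learner on an interval of one coordinate and to halve the interval when the learner fails. It yields all three of their results, with better query bounds. Writing $L=\lceil\log n\rceil$: (1) Unions of $k$ rectangles are learned with $2(4kL)^d$ queries, each a union of at most $(2kL)^d$ rectangles. (2) If the rectangles have pairwise disjoint projections in some unknown dimension, $O(kd^3L^2)$ queries suffice. (3) Unions of two disjoint rectangles are learned with $O(d^3L^2)$ queries, each a union of two rectangles. The proof of (1) consists of one lemma about intervals, applied $d$ times.

## 1 Introduction

In on-line learning with equivalence queries (Angluin [A], Littlestone [L]), a learner repeatedly guesses an unknown set, and each wrong guess is answered with a point that it misclassifies. Unions of rectangles are a basic test case for this model, since over the Boolean cube they are exactly the DNF formulas.

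Fix $n\ge2$ and $d,k\ge1$. Let $[a,b]$ denote the set of integers from $a$ to $b$, let $X=[0,n-1]^d$, and let $L=\lceil\log n\rceil$, with logarithms to base 2. The class $BOX_n^d$ of *rectangles* consists of the products $\prod_{j=1}^d[a_j,b_j]\subseteq X$ and the empty set. The class $U_kBOX_n^d$ consists of the unions of $k$ rectangles.

Chen and Maass [CM] learned one rectangle with $O(d^2\log n)$ queries, using rectangles as hypotheses. Chen and Homer [CH] built a priority construction on that algorithm. Their main theorem says that $U_kBOX_n^d$ is learnable in polynomial time for constant $d$, with unions of rectangles as hypotheses. They also learned two classes of disjoint unions in time polynomial in $d$.

Learnability in constant dimension was found independently by Bshouty, Goldberg, Goldman and Mathias [BGGM] (see also [BCH]) and by Maass and Warmuth [MW]. The algorithm of [MW] simulates Littlestone's Winnow on exponentially many variables. Its hypotheses are threshold functions, and its query bound is optimal up to a constant factor and better than ours. Ben-David, Bshouty and Kushilevitz [BBK] reached more general geometric classes by composing learning algorithms, and Beimel and Kushilevitz [BK] treated further classes in high dimension.

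We prove the three results of [CH] from scratch, with the following bounds on the number of queries.

| Target | Bound in [CH] | Bound here |
|---|---|---|
| Two disjoint rectangles (Section 5) | $O(d^5\log^2n)$ | $18d^3L^2$ |
| $k$ rectangles with disjoint projections (Section 6) | $O(k^2d^3\log^3n)$ | $18kd^3L^2$ |
| $k$ arbitrary rectangles (Section 7) | $O((4kd\log n)^{d+1}d^2\log n)$ | $2(4kL)^d$ |

In each case the hypothesis size and the running time are also within the bounds stated in [CH]. **The main theorem, Theorem 7.1, uses only Lemma 3.1 and can be read immediately after it.**

The shortest earlier proof we know is the grid argument of [BGGM], which is close to that of [CH]. Both look for a cell whose stored counterexamples conflict. A conflict does not reveal which dimension is responsible, so the cell is halved in all $d$ dimensions by hyperplanes crossing the whole domain. The analysis must then pay for the unnecessary hyperplanes and for the other cells they cut.

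Induction on the dimension removes this problem. If the target does not depend on $x_d$ while $x_d$ ranges over an interval, then the learner for dimension $d-1$ cannot fail there. A failure therefore shows that this very interval contains a face of a target rectangle, and we halve this interval alone. There is no global grid, no stored sample, no search for conflicts and no weight function. The algorithm does not even inspect the sign of a counterexample.

Several ingredients are borrowed. Locating faces by halving comes from [CH] and [BGGM]. Running a rectangle learner in each slab is the plan of Algorithm LDDU in [CH], and Claim 3.12 there uses the fact that a learner which exceeds its query bound has a target outside its class. Nesting a one-dimensional structure $d$ times is familiar from range searching [Be]. Our contribution is to formulate the slab construction so that it accepts any learner and returns a learner of the same kind, and then to iterate it.

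## 2 The Learning Model

The environment fixes a target $T\subseteq X$. A *query* is a hypothesis $H\subseteq X$, presented as a list of rectangles whose union is $H$. The answer is *yes* if $H=T$. Otherwise it is an arbitrary *counterexample* $x\in H\triangle T$, called *positive* if $x\in T$ and *negative* if $x\in H$.

We shall run learners on targets for which they were not designed, so we allow them to give up. A *$(q,h)$-learner* for a class $\mathbf C$ of subsets of $X$ is a deterministic algorithm with the following properties, whichever counterexamples are chosen.

(a) On every target $T\subseteq X$ it asks between $1$ and $q$ queries, each with at most $h$ rectangles, and it ends by receiving *yes* or by giving up.

(b) On a target $T\in\mathbf C$ it never gives up.

## 3 The Bisection Method

Fix a dimension $e\in[1,d]$. For an interval $I\subseteq[0,n-1]$, define the *slab*
$$X_I=\{x\in X\mid x_e\in I\}.$$
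A *cut* is a pair $\{c,c+1\}$ of consecutive integers. Given a class $\mathbf C$, let $\mathbf C[e,m]$ be the class of sets $T\subseteq X$ for which there are at most $m$ cuts with the following property: if an interval $I$ contains none of these cuts as a subset, then $T$ agrees on $X_I$ with some member of $\mathbf C$. Thus $T$ is pieced together along dimension $e$ from at most $m+1$ members of $\mathbf C$.

**Lemma 3.1.** *Let $m\ge2$. From a $(q,h)$-learner $A$ for $\mathbf C$ one obtains a $(2mLq,\;mLh)$-learner for $\mathbf C[e,m]$.*

**Proof.** The new learner keeps a partition of $[0,n-1]$ into intervals. Each interval $I$ has its own copy of $A$, whose current hypothesis is $H_I$.

> **Learning Algorithm B**
>
> Start with the single interval $[0,n-1]$ and repeat the following steps.
>
> (1) Ask $H=\bigcup_I(H_I\cap X_I)$, and stop if the answer is *yes*.
>
> (2) Hand the counterexample $x$ to the copy whose interval $I$ contains $x_e$.
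>
> (3) If that copy gives up, replace $I$ by its two halves, of sizes $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$, each with a new copy of $A$. However, if $I$ is a single point or there are already $mL$ intervals, give up instead of halving.

Since $H$ and $H_I$ agree on $X_I$, the point handed over in step (2) lies in $(H_I\triangle T)\cap X_I$. So each copy sees a legal run with target $T$, and it receives at most $q$ counterexamples.

For (a), there are never more than $mL$ intervals. Hence $H$ has at most $mLh$ rectangles, and at most $2mL-1$ copies are ever started. The number of queries is at most $(2mL-1)q+1\le2mLq$.

For (b), let $T\in\mathbf C[e,m]$ and fix its cuts. If $I$ contains no cut, then $T$ agrees on $X_I$ with some $C\in\mathbf C$. The copy for $I$ then sees a legal run with target $C$ as well, and it does not give up. Thus *a copy gives up only on an interval that contains a cut.*

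Count these intervals in the tree obtained by halving $[0,n-1]$ repeatedly. They have at least two points, so they have depth less than $L$. There is at most one at depth $0$. There are at most $m$ at each other depth, because intervals of equal depth are disjoint. So at most $1+m(L-1)<mL$ copies give up, none of them on a single point. When the $r$-th copy gives up there are exactly $r$ intervals. Hence B never gives up. $\square$

## 4 One Rectangle

Sections 5 and 6 need a learner for one rectangle that is polynomial in $d$. The following bound is, up to the constant, that of Chen and Maass [CM]. To keep the paper self-contained we prove it, using the doubling and elimination rules of Winnow [L]. Maass and Warmuth [MW] applied Winnow to rectangles with threshold functions as hypotheses. Taking quantiles of the weights keeps the hypothesis a rectangle.

**Theorem 4.1.** *$BOX_n^d$ has a $(9d^2L,\;1)$-learner that runs in time $poly(d,\log n)$.*

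**Proof.** For $x\in X$ and $j\in[1,d]$, put $x_{d+j}=n-1-x_j$. The rectangles are exactly the sets
$$Q(\theta)=\{x\in X\mid x_j\le\theta_j\text{ for all }j\in[1,2d]\},\qquad\theta\in[0,n-1]^{2d},$$
with $Q(0,\ldots,0)=\emptyset$. For $j\in[1,2d]$ and $t\in[0,n-1]$ keep a weight $w_j(t)$, initially $1$. Let $W_j=\sum_tw_j(t)$.

> **Learning Algorithm R**
>
> Repeat the following steps, giving up after $9d^2L$ counterexamples.
>
> (1) For each $j$, let $g_j\in[0,n-1]$ be least with $\sum_{t\le g_j}w_j(t)\ge W_j/(4d)$. Ask $Q(g)$, and stop if the answer is *yes*.
>
> (2) On a positive counterexample $x$, choose $j$ with $x_j>g_j$ and set $w_j(t)=0$ for all $t\le g_j$.
>
> (3) On a negative counterexample, double $w_j(t)$ for all $j$ and all $t<g_j$.

Property (a) is immediate. For (b), let $T=Q(\theta)$.

In step (2) we have $\theta_j\ge x_j>g_j$. So $w_j(\theta_j)$ is unchanged, while $W_j$ is multiplied by at most $1-1/(4d)$.

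In step (3) the counterexample $x$ satisfies $\theta_j<x_j\le g_j$ for some $j$. So some $w_j(\theta_j)$ doubles. By the minimality of the $g_j$, each of the $2d$ totals is multiplied by at most $1+1/(4d)$.

After $P$ positive and $N$ negative counterexamples, therefore,
$$2^N\le\prod_jw_j(\theta_j)\le\prod_jW_j\le n^{2d}\exp\Big(\frac N2-\frac P{4d}\Big).$$
This gives $P/(4d)+(\ln2-\frac12)N\le2d\ln n$. Both coefficients on the left exceed $1/(6d)$, so $P+N\le12d^2\ln n<9d^2L$. Hence R never gives up.

On any target, after $s$ counterexamples each $w_j$ is a step function with at most $s+1$ pieces and integer values at most $2^s$. We store it in this form and find $g_j$ by binary search, which takes polynomial time. $\square$

## 5 Unions of Two Disjoint Rectangles

Following [CH], let $DU(e,d,n)$ be the class of unions of two rectangles whose projections on dimension $e$ are disjoint, and let $DU(d,n)=\bigcup_eDU(e,d,n)$. Rectangles intersect coordinate by coordinate, so $DU(d,n)$ is the class of all unions of two disjoint rectangles.

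**Theorem 5.1.** *For each $e$, the class $DU(e,d,n)$ has an $(18d^2L^2,\;2)$-learner that runs in time $poly(d,\log n)$.*

**Corollary 5.2.** *$DU(d,n)$ has an $(18d^3L^2,\;2)$-learner that runs in time $poly(d,\log n)$.*

**Proof of Corollary 5.2.** Try the learners for $e=1,\ldots,d$ in turn, moving on whenever one gives up. $\square$

**Proof of Theorem 5.1.** With only one cut to find, bisection becomes binary search.

> **Learning Algorithm D**
>
> Start with $J=[0,n-2]$ and repeat the following stage, giving up when $J$ is empty.
>
> Let $c$ be a median element of $J$. Start new copies of R for the intervals $[0,c]$ and $[c+1,n-1]$. Perform steps (1) and (2) of Algorithm B until a copy gives up. If it is the left copy, delete from $J$ all elements $\ge c$. If it is the right copy, delete all elements $\le c$.

Each hypothesis has two rectangles, and each stage asks at most $18d^2L$ queries. A completed stage at least halves $|J|$, which starts below $2^L$, so there are at most $L$ stages. This gives (a) and the time bound.

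For (b), let $T\in DU(e,d,n)$. There is $c^*\in[0,n-2]$ such that $T$ agrees with a rectangle on $X_{[0,c^*]}$ and with a rectangle on $X_{[c^*+1,n-1]}$. As in Lemma 3.1, the left copy cannot give up if $c\le c^*$, and the right copy cannot give up if $c\ge c^*$. Thus $c^*$ is never deleted from $J$. $\square$

## 6 Unions of k Disjoint Rectangles

Let $k\ge3$. As in [CH], let $DDU(e,k,d,n)$ be the class of unions of $k$ rectangles whose projections on dimension $e$ are pairwise disjoint, and let $DDU(k,d,n)=\bigcup_eDDU(e,k,d,n)$.

**Theorem 6.1.** *For each $e$, the class $DDU(e,k,d,n)$ has an $(18kd^2L^2,\;(k-1)L)$-learner that runs in time $poly(k,d,\log n)$.*

**Corollary 6.2.** *$DDU(k,d,n)$ has an $(18kd^3L^2,\;(k-1)L)$-learner that runs in time $poly(k,d,\log n)$.*

**Proof of Corollary 6.2.** Again try $e=1,\ldots,d$ in turn. $\square$

**Proof of Theorem 6.1.** Order the nonempty projections from left to right. For each projection $[a,b]$ except the last, take the cut $\{b,b+1\}$. An interval containing none of these cuts meets at most one projection. Hence
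$$DDU(e,k,d,n)\subseteq BOX_n^d[e,k-1].$$
Apply Lemma 3.1 to Algorithm R with $m=k-1$. The time is polynomial because fewer than $2kL$ copies of R are run. $\square$

The hypothesis size $(k-1)L$ is within the bound $(k-1)(\log n+1)$ of [CH].

## 7 Unions of k Rectangles

We now prove the main theorem. Nothing from Sections 4–6 is used.

**Theorem 7.1.** *$U_kBOX_n^d$ can be learned with at most $2(4kL)^d$ equivalence queries, each a union of at most $(2kL)^d$ rectangles, in time $(2kL)^{O(d)}$.*

**Proof.** For $e\in[0,d]$, let $\mathbf C_e$ be the class of unions of at most $k$ nonempty rectangles whose sides in dimensions $e+1,\ldots,d$ all equal $[0,n-1]$. Then $\mathbf C_d=U_kBOX_n^d$. The class $\mathbf C_0=\{\emptyset,X\}$ has a $(2,1)$-learner: ask $\emptyset$, then ask $X$, then give up.

**Claim 7.2.** *$\mathbf C_e\subseteq\mathbf C_{e-1}[e,2k]$ for every $e\in[1,d]$.*

**Proof of Claim 7.2.** Let $T\in\mathbf C_e$. For each of its rectangles, with $e$-th side $[a,b]$, take the cuts $\{a-1,a\}$ and $\{b,b+1\}$. If an interval $I$ contains none of these cuts, then each of these sides either contains $I$ or misses $I$. Delete the rectangles whose side misses $I$, and stretch the $e$-th side of the others to $[0,n-1]$. The resulting union belongs to $\mathbf C_{e-1}$ and agrees with $T$ on $X_I$. $\square$

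By induction on $e$, Lemma 3.1 with $m=2k$ gives a $\big(2(4kL)^e,\;(2kL)^e\big)$-learner for $\mathbf C_e$. Take $e=d$.

Each counterexample passes down one chain of $d$ nested copies. Each hypothesis is assembled in $d$ rounds, each of which intersects at most $(2kL)^d$ rectangles with slabs. This gives the time bound. $\square$

**Remark 7.3.** Theorem 7.1 contains Theorem 6.1 of [CH] at full strength. The time is $poly(k^d,\log^dn)$, as stated there. Since $L\le2\log n$, the number of queries satisfies
$$2(4kL)^d\le4(4kd\log n)^d=O\big((4kd\log n)^{d+1}d^2\log n\big).$$
Since $L\le\log n+1$, we also have
$$2kL\le2k(\log n+1)+4k(d-1)(\log n-1)=4kd(\log n-1)-2k(\log n-3).$$
The $d$-th power of the right side is the bound of [CH] on the number of rectangles in a hypothesis.

**Remark 7.4.** If $k$ is not given to the learner, try the values $1,2,4,\ldots$ in turn, moving on whenever the learner gives up. This takes at most $4(8kL)^d$ queries, each with at most $(4kL)^d$ rectangles.

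## References

[A] D. Angluin, "Queries and concept learning", *Machine Learning*, 2, 1988, pages 319–342.

[BK] A. Beimel, E. Kushilevitz, "Learning boxes in high dimension", *Algorithmica*, 22, 1998, pages 76–90.

[BBK] S. Ben-David, N. Bshouty, E. Kushilevitz, "A composition theorem for learning algorithms with applications to geometric concept classes", ECCC Report TR96-059, 1996.

[Be] J. Bentley, "Multidimensional divide-and-conquer", *Comm. of the ACM*, 23, 1980, pages 214–229.

[BCH] N. Bshouty, Z. Chen, S. Homer, "On learning discretized geometric concepts", *Proc. of the 35th Annual Symposium on Foundations of Computer Science*, 1994, pages 54–63.

[BGGM] N. Bshouty, P. Goldberg, S. Goldman, H. D. Mathias, "Exact learning of discretized geometric concepts", *SIAM J. Comput.*, 28, 1998, pages 674–699.

[CH] Z. Chen, S. Homer, "The bounded injury priority method and the learnability of unions of rectangles", *Annals of Pure and Applied Logic*, 77, 1996, pages 143–168.

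[CM] Z. Chen, W. Maass, "On-line learning of rectangles and unions of rectangles", *Machine Learning*, 17, 1994, pages 201–223.

[L] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, 1988, pages 285–318.

[MW] W. Maass, M. Warmuth, "Efficient learning with virtual threshold gates", *Information and Computation*, 141, 1998, pages 66–83.
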